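\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,enumerate,bbm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks[3]

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\ox}{\otimes}
\newcommand{\mc}{\mathcal}
\newcommand{\N}{\mathcal{N}}
\newcommand{\net}{\mathsf{G}}
\newcommand{\task}{\mathbf{T}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bR}{\mathbf{R}}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent{\it #1:\ }}
{\hfill\rule{1.5ex}{1.5ex}\par\medskip}

\begin{document}
\title{A Separation Theorem for Strong Converse Exponents of
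Entanglement-Assisted Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast the probability of success must decay when a quantum network,
whose nodes share unlimited entanglement, is operated beyond its capacity. Our
main result is a separation theorem. It holds in any finite network of
finite-dimensional memoryless channels, for any task that is closed under
parallel repetition. A noisy point-to-point link can be exchanged for a noiseless
classical link of rate $r$, at the price of its own strong converse exponent at
rate $r$, and the best choice of $r$ gives the exact exponent of the network.
Cycles, feedback and coherent relaying are allowed. For networks of independent
point-to-point links with multicast or broadcast demands, this yields a
single-letter formula at all rates. The formula is a maximum over random cuts, in
which each link contributes its sandwiched R\'enyi information, of an order set by
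the probability that the link is cut. The exponent of Li and Yao is the case of
one link. The key step is a one-shot inequality: up to a factor polylogarithmic in
the dimension, every quantum channel is dominated in the completely positive
order by a sum of channels built from $b$ classical bits and entanglement, each
weighted by the optimal probability of sending $b$ bits through it. Without
entanglement, the separation theorem fails already for two links.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
A communication channel is usually one component of a larger system, and one would
like to summarize it by a few numbers that predict its value there. Free
entanglement makes such a summary possible for quantum channels. Many uses of a
channel $\N$ can transmit $C_E(\N)$ bits per use, where $C_E(\N)$ is the
entanglement-assisted capacity~\cite{BSST}, and by the quantum reverse Shannon
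theorem they can be simulated with the same number of bits~\cite{BDHSW,BCR}. For
classical networks, the corresponding principle is the equivalence theorem of
Koetter, Effros and M\'edard~\cite{KEM}. It says that replacing a noisy link by a
noiseless link of equal capacity does not change the capacity region.

Beyond capacity, this summary is too coarse. The probability of success is then
exponentially small, and it is governed by the rare occasions on which a channel
does better than its capacity. Its optimal rate of decay is the \emph{strong
converse exponent}. This was found for classical channels by Arimoto~\cite{Arimoto}
and by Dueck and K\"orner~\cite{DK}, and for classical-quantum channels by Mosonyi
and Ogawa~\cite{MO}. For a general quantum channel assisted by entanglement, Gupta
and Wilde~\cite{GW} gave a lower bound in terms of the sandwiched R\'enyi
information, Cooney, Mosonyi and Wilde~\cite{CMW} showed that it survives quantum
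feedback, and Li and Yao~\cite{LY} proved that it is attained.

Much less is known when there are relays. For classical multicast networks of
independent channels, Fong and Tan~\cite{FT} proved the strong converse by applying
a R\'enyi divergence to one cut at a time. Kosut and Kliewer~\cite{KK} related
exponential strong converses to edge removal and obtained exponential decay outside
the cut-set region. These works do not identify the exponent, and we will see that
no single cut can do so in general. Quantum networks add a further difficulty. A
relay need not measure what it receives, so there is no record of how well each link
behaved. The reverse Shannon theorem does not remove this difficulty, because its
error is additive and can exceed the probability that we want to bound.

In this paper we prove a separation theorem for strong converse exponents
(Theorem~\ref{thm:separation}). Consider a finite network of finite-dimensional
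memoryless channels with free entanglement, and a task closed under parallel
repetition (Definition~\ref{def:extensive}). We show that a point-to-point link
enters the exponent only through the function determined in~\cite{LY}, and that it
is optimal to turn the link into a classical one by channel coding. The rest of the
network may contain multi-terminal channels. When all channels are point-to-point
and the task is to multicast or broadcast classical messages, we evaluate the
exponent in single-letter form at all rates (Theorem~\ref{thm:formula}). To our
knowledge, this formula is new for classical networks as well. It gives the exponent
of every repeater chain, and it extends to sending quantum information between two
nodes.

The proof has two steps. We first dominate an arbitrary channel, in the completely
positive order, by a weighted sum of channels that use only entanglement and a
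limited number of classical bits (Theorem~\ref{thm:domination}). The weights are
the channel's own decoding probabilities. The inequality has no additive error, so
it remains useful for events of arbitrarily small probability. We then run many
copies of a network protocol side by side, as in~\cite{KEM}, and apply the
inequality at each use of the link.

Several earlier ideas enter the first step. Our covering lemma follows Oufkir and
Berta~\cite{OB}, who combined the flattening of the input state from~\cite{LY} with
the matrix Chernoff bound. We use it both for coding and for a simulation in the
style of remote state preparation~\cite{BHLSW}. The splitting of a dilation by a
semidefinite dual solution, and the subtraction of two such splittings, appear in
Wang and Yang~\cite{WY}, who build on a filter of Gour, and in Zhu and
Wang~\cite{ZW}. Telescoping over all dyadic scales is the fundamental lemma of real
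interpolation~\cite{BL}. The completely positive order and interpolation are also
the tools with which George, Berta and Tomamichel~\cite{GBT} find strong converse
exponents for state redistribution. Other recent exact exponents concern channel
interconversion~\cite{OYB} and unassisted communication~\cite{CT}. These works treat
one sender and one receiver.

Section~\ref{sec:preliminaries} fixes notation and recalls the point-to-point
result. Section~\ref{sec:results} describes the model, the main theorems and their
implications. The one-shot inequality is proved in Section~\ref{sec:oneshot}, and
the main theorems in Section~\ref{sec:proofs}. Section~\ref{sec:discussion} lists
what remains open.

\section{Preliminaries}
\label{sec:preliminaries}
\subsection{Notation and basic properties}
All systems have finite dimension, $|A|$ is the dimension of $A$, logarithms are to
base $2$, and $x_+=\max\{x,0\}$. Let $A'$ be a copy of $A$ and
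$\ket{\Gamma}=\sum_i\ket{i}_{A'}\ket{i}_A$. A completely positive map
$\mc{K}_{A\to B}$ has the Choi operator
$J_{\mc{K}}=(\mathrm{id}\ox\mc{K})(\ket{\Gamma}\bra{\Gamma})$ on $A'B$. It is a channel
if $\tr_BJ_{\mc{K}}=\1$. We write $\mc{K}\le\mc{K}'$ if $\mc{K}'-\mc{K}$ is completely
positive, that is, if $J_{\mc{K}}\le J_{\mc{K}'}$. Composing or tensoring with a
completely positive map preserves this order.

For operators $W_1,\dots,W_v$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Big(\sum_aW_a\Big)\Big(\sum_aW_a\Big)^\dagger\le v\sum_aW_aW_a^\dagger .
\end{equation}
If $Z\ge0$ and $\Pi_1,\dots,\Pi_v$ are projections summing to $\1$, the choice
$W_a=\Pi_aZ^{1/2}$ gives the pinching inequality
\begin{equation}\label{eq:pinching}
Z\le v\sum_a\Pi_aZ\Pi_a .
\end{equation}

\subsection{R\'enyi information and the exponent of one channel}
For $\alpha>1$, the sandwiched R\'enyi divergence~\cite{MDSFT,WWY} is
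\begin{equation}
D_\alpha^*(\rho\|\sigma)=\frac1{\alpha-1}\log\tr
\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha
\end{equation}
if the support of $\sigma$ contains that of $\rho$, and $+\infty$ otherwise. The
sandwiched R\'enyi information of a channel $\N_{A\to B}$ is
\begin{equation}
I_\alpha^*(\N)=\max_{\psi_{A'A}}\min_{\sigma_B}
D_\alpha^*\big(\N(\psi_{A'A})\,\|\,\psi_{A'}\ox\sigma_B\big),
\end{equation}
where $\psi$ ranges over pure states and $\sigma$ over states. It is nondecreasing in
$\alpha$, lies between $0$ and $\log(|A||B|)$, and tends to $C_E(\N)$ as
$\alpha\searrow1$~\cite{GW}. We define $I_1^*$ and $I_\infty^*$ by limits, and put
\begin{equation}
\phi_\N(\lambda):=\lambda\,I^*_{\frac1{1-\lambda}}(\N),\qquad 0\le\lambda\le1 .
\end{equation}

Let $P_s^\star(\N,M)$ be the supremum of the average success probability of
entanglement-assisted codes that send one of $M$ equiprobable messages through one
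use of $\N$. By discarding the worst messages, or adding messages that are never
decoded, one sees that $P_s^\star(\N,M)$ is nonincreasing in $M$ and that
$MP_s^\star(\N,M)$ is nondecreasing. Hence a change of $o(n)$ bits in the message
length does not affect exponents, and the strong converse exponent of~\cite{LY} can
be written as
\begin{equation}\label{eq:def-sc}
sc(\N,r)=\lim_{n\to\infty}-\frac1n\log P_s^\star\big(\N^{\ox n},2^{\lceil nr\rceil}\big),
\qquad r\ge0 .
\end{equation}
The limit exists by Fekete's lemma, since codes can be used side by side.

\begin{proposition}\label{prop:p2p}
Every channel $\N$ has the following properties.
\begin{enumerate}[(i)]
\item $sc(\N,r)=\max_{0\le\lambda\le1}\{\lambda r-\phi_\N(\lambda)\}$. Thus
$sc(\N,\cdot)$ is convex, continuous, nondecreasing and unbounded, and it vanishes
exactly for $r\le C_E(\N)$.
\item $P_s^\star(\N^{\ox k},2^b)\le2^{-k\,sc(\N,b/k)}$ for all integers $k\ge1$, $b\ge0$.
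\item $\phi_\N$ is convex, continuous and nondecreasing, and
$\phi_\N(\lambda)=\sup_{r\ge0}\{\lambda r-sc(\N,r)\}$.
\end{enumerate}
\end{proposition}
\begin{pf}
The formula in (i) is~\cite[Theorem 6]{LY}. For (ii), use many copies of one code in
Eq.~\eqref{eq:def-sc}. By~\cite[Lemma 18]{LY}, $\phi_\N$ is a maximum of convex
functions on $[0,1)$. Monotonicity, and continuity at the endpoints, follow from the
properties of $I_\alpha^*$ listed above. The last identity is then Legendre duality
applied to (i). Negative $r$ contribute nothing because $\phi_\N\ge0=\phi_\N(0)$.
\end{pf}

\section{Problems and Results}
\label{sec:results}
\subsection{Entanglement-assisted networks}
A \emph{network} $\net$ consists of a finite set $V$ of nodes and finitely many
\emph{devices}. A device is a quantum channel, each of whose input and output
subsystems belongs to a node, together with a usage rate $\nu\ge0$. Different uses of
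devices are independent. Two kinds of device have special names.
\begin{itemize}
\item A \emph{link} $e=(u,v)$ is a channel $\N_e$ from node $u$ to node $v$, with usage
rate $1$.
\item A \emph{pipe of rate $r$} is a noiseless channel for one classical bit from one
node to another, with usage rate $r$.
\end{itemize}
In a \emph{protocol of length $n$}, the nodes start with a multipartite entangled state
of their choice, independent of their inputs. They use each device at most $n\nu$
times, in an order that is fixed in advance but otherwise arbitrary. Between uses they
apply any local operations, with unrestricted quantum memory.

A \emph{task} $T$ is specified by a referee. She prepares a state of her own register
and of one input register per node. At the end she collects one output register from
each node and performs a two-outcome measurement, which declares success or failure.
In the product $T\ox T'$ the two tasks are posed independently, and both must succeed.

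\begin{definition}\label{def:extensive}
A sequence of tasks $\task=(T_n)_{n\ge1}$ is \emph{closed under parallel repetition},
or \emph{extensive}, if
\begin{enumerate}[(i)]
\item each $T_n$ can succeed with positive probability without any device, and
\item any protocol for $T_{n_1}\ox\cdots\ox T_{n_k}$ can be turned into a protocol for
$T_{n_1+\cdots+n_k}$, with the same device uses and no smaller success probability.
\end{enumerate}
\end{definition}

Condition (i) only serves to keep exponents finite. Condition (ii) holds whenever
$T_n=T^{\ox n}$. This covers the reproduction of independent copies of correlated
sources, the distributed computation of a function on independent instances, and the
redistribution of copies of a quantum state. It also holds for sending messages at
given rates, since messages can be padded.

Let $P^\star(\net,T_n)$ be the supremum of the success probability for $T_n$ over
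protocols of length $n$. For extensive $\task$ it is supermultiplicative in $n$, so we
may define the \emph{strong converse exponent}
\begin{equation}\label{eq:def-net}
sc(\net,\task):=\lim_{n\to\infty}-\frac1n\log P^\star(\net,T_n)
=\inf_{n\ge1}\Big\{-\frac1n\log P^\star(\net,T_n)\Big\}.
\end{equation}
In particular, $P^\star(\net,T_n)\le2^{-n\,sc(\net,\task)}$ at every length $n$.

We will use one observation repeatedly. The success probability of a protocol is a
multilinear function of the maps inserted at its device uses, and it is nonnegative on
completely positive maps. It is therefore \emph{monotone} in each of them. For example,
a noiseless bit is dominated by twice the channel that ignores its input and outputs a
random bit. So a use of a pipe can be replaced by a \emph{guess}, losing at most a
factor $2$. If $g(r)$ is the exponent as a function of the rate of one pipe, this gives
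\begin{equation}\label{eq:lipschitz}
0\le g(r)-g(r')\le r'-r\qquad\text{for } 0\le r\le r'.
\end{equation}

\subsection{Main results}
\begin{theorem}\label{thm:separation}
Let $\net$ be a network, $\mc{E}$ a set of its links, and $\task$ an extensive sequence
of tasks. For $\br\in[0,\infty)^{\mc{E}}$, let $\net[\br]$ be the network in which each
$e\in\mc{E}$ is replaced by a pipe of rate $r_e$ with the same endpoints. Then
\begin{equation}\label{eq:separation}
sc(\net,\task)=\min_{\br}\Big\{\sum_{e\in\mc{E}}sc(\N_e,r_e)+sc(\net[\br],\task)\Big\}.
\end{equation}
\end{theorem}

To obtain an explicit formula, let $\net$ be a \emph{network of links}, meaning that all
its devices are links, and let $\mc{E}$ be the set of all of them. There are finitely
many independent, uniformly distributed messages. Message $j$ has $\lceil nR_j\rceil$
bits, originates at node $s_j$, and is demanded by a nonempty set $D_j$ of nodes.
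Success means that every demanded message is decoded correctly. We write $sc(\net,\bR)$
for the exponent. The demands are called \emph{multicast} if all $D_j$ are equal, and
\emph{broadcast} if all $s_j$ are equal and each $D_j$ is a single node.

A \emph{cut} is any subset $S\subseteq V$, possibly empty. Let $\delta S$ be the set of
links from $S$ to $V\setminus S$, and put
\begin{equation}
r(\delta S):=\sum_{e\in\delta S}r_e,\qquad
R(S):=\sum_{j:\ s_j\in S,\ D_j\not\subseteq S}R_j .
\end{equation}
For a probability distribution $\mu$ on cuts, let $\mu_e:=\mu\{S:e\in\delta S\}$.

\begin{theorem}\label{thm:formula}
For a network of links with multicast or broadcast demands, and any rates $R_j\ge0$,
\begin{align}
sc(\net,\bR)
&=\min_{\br}\Big\{\sum_{e}sc(\N_e,r_e)+\max_S\big(R(S)-r(\delta S)\big)\Big\}
\label{eq:primal}\\
&=\max_\mu\Big\{\sum_S\mu(S)R(S)-\sum_e\mu_e\,I^*_{\frac1{1-\mu_e}}(\N_e)\Big\}.
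\label{eq:dual}
\end{align}
For arbitrary demands, the two expressions are equal and are a lower bound on
$sc(\net,\bR)$.
\end{theorem}

By Proposition~\ref{prop:p2p}(i), the expression in Eq.~\eqref{eq:primal} is positive
exactly when $R(S)>\sum_{e\in\delta S}C_E(\N_e)$ for some cut $S$.

Theorem~\ref{thm:separation} also shows that the R\'enyi informations of order
$\alpha>1$ are a complete description of a link, as far as these exponents are concerned.

\begin{corollary}\label{cor:order}
For channels $\N$ and $\N'$, the following are equivalent.
\begin{enumerate}[(i)]
\item $I_\alpha^*(\N)\ge I_\alpha^*(\N')$ for all $\alpha>1$.
\item In every network and for every extensive sequence of tasks, replacing a link $\N'$
by $\N$ does not increase the strong converse exponent.
\end{enumerate}
\end{corollary}
\begin{pf}
By Proposition~\ref{prop:p2p}, (i) is equivalent to $sc(\N,\cdot)\le sc(\N',\cdot)$. This
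is the one-link case of (ii), and it implies (ii) by Theorem~\ref{thm:separation}.
\end{pf}

\begin{remark}
Theorem~\ref{thm:formula} is unchanged in the synchronous model, where all links act once
in each time step. Such protocols are among ours. Conversely, take $k$ copies of a
protocol of length $n$ that has $w$ link uses in total, and let copy $j$ make its $i$th use
in stage $i+j$. A stage contains at most $n$ uses of each link, and all its uses belong to
different copies. So $n(k+w)$ time steps suffice. The messages fall short of the length
required for this many steps by a number of bits that is bounded as $k\to\infty$, and
these bits can be guessed.
\end{remark}

\subsection{Implication to unicast and repeater chains}
Consider one message of rate $R$, from a node $s$ to a node $t\ne s$, and write
$sc(\net,R)$ for its exponent. By the max-flow min-cut theorem~\cite{FF},
Eq.~\eqref{eq:primal} becomes a minimum-cost flow problem,
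\begin{equation}\label{eq:flow}
sc(\net,R)=\min_f\Big\{(R-|f|)_++\sum_esc(\N_e,f_e)\Big\},
\end{equation}
where $f$ ranges over nonnegative flows from $s$ to $t$ and $|f|$ is the value of $f$.
The dual form is especially simple for a chain.

\begin{corollary}\label{cor:chain}
Let the nodes be $s=v_0,v_1,\dots,v_L=t$, with a link $\N_i$ from $v_{i-1}$ to $v_i$ for
each $i$, and with any further links that point from a later node to an earlier one. Then
\begin{equation}\label{eq:chain}
sc(\net,R)=\max\Big\{\sum_{i=1}^L\lambda_i\Big(R-I^*_{\frac1{1-\lambda_i}}(\N_i)\Big)
\ \Big|\ \lambda_i\ge0,\ \sum_i\lambda_i\le1\Big\}.
\end{equation}
If all $\N_i$ equal $\N$, then
\begin{equation}\label{eq:chain-iid}
sc(\net,R)=L\sup_{1<\alpha<\frac{L}{L-1}}\frac{\alpha-1}{\alpha}\big(R-I_\alpha^*(\N)\big).
\end{equation}
\end{corollary}
\begin{pf}
In Eq.~\eqref{eq:dual}, a cut that does not separate $s$ from $t$ can be replaced by the
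empty cut. Any other cut contains $v_{i-1}$ but not $v_i$ for some $i$. It can be replaced
by $S_i=\{v_0,\dots,v_{i-1}\}$, from which only the link $\N_i$ leaves. These replacements
keep $R(S)$ and increase no $\mu_e$. Setting $\lambda_i=\mu(S_i)$ gives
Eq.~\eqref{eq:chain}. For identical links, equal $\lambda_i$ are optimal because $\phi_\N$
is convex.
\end{pf}

For $L=1$, where $L/(L-1)$ is read as $\infty$, we recover the result of~\cite{CMW,LY} that
feedback does not change the exponent. For $L\ge2$, a single cut gives only $sc(\N,R)$,
whereas the true exponent is $L\cdot sc(\N,R)$ whenever the maximum in
Proposition~\ref{prop:p2p}(i) is attained at some $\lambda\le1/L$. As $L\to\infty$, it tends
to $(R-C_E(\N))_+$, the exponent of a noiseless channel of the same capacity.

A code for $\N_2\circ\N_1$ is a protocol for the chain with $L=2$. Hence
Eq.~\eqref{eq:chain} and Proposition~\ref{prop:p2p}(iii) give
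\begin{equation}\label{eq:composition}
\phi_{\N_2\circ\N_1}(\lambda_1+\lambda_2)\le\phi_{\N_1}(\lambda_1)+\phi_{\N_2}(\lambda_2),
\qquad \lambda_1,\lambda_2\ge0,\quad\lambda_1+\lambda_2\le1 .
\end{equation}
For example, $2I_\infty^*(\N_2\circ\N_1)\le I_2^*(\N_1)+I_2^*(\N_2)$. This is a counterpart
for quantum channels of Pietsch's composition theorem for $p$-summing
operators~\cite{Pietsch}. The connection between such norms and capacities is due to Junge
and Palazuelos~\cite{JP}.

\subsection{Implication to quantum information transmission}
Many tasks involve only two nodes, with all others acting as relays.

\begin{corollary}\label{cor:twoparty}
Let $\task$ be extensive, with inputs and outputs only at $s$ and $t$. Let $g(r)$ be its
exponent when the only device is a pipe of rate $r$ from $s$ to $t$. Assume that adding
pipes from $t$ to $s$ does not change $g$. Then, for every network of links,
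\begin{equation}\label{eq:twoparty}
sc(\net,\task)=\min_{R\ge0}\big\{sc(\net,R)+g(R)\big\}.
\end{equation}
\end{corollary}
\begin{pf}
Let $m$ be the value of a maximum flow from $s$ to $t$ in $\net[\br]$. Merging the nodes on
each side of a minimum cut shows that $sc(\net[\br],\task)\ge g(m)$. Routing along the paths
of a maximum flow delivers $nm-O(1)$ bits, one at a time as needed, and the remaining $O(1)$
bits can be guessed. Together with Eq.~\eqref{eq:lipschitz}, this gives
\begin{equation}
sc(\net[\br],\task)=g(m)=\min_{R\ge0}\{(R-m)_++g(R)\}.
\end{equation}
Insert this in Eq.~\eqref{eq:separation}, exchange the two minima, and use
Eq.~\eqref{eq:primal}.
\end{pf}

Suppose that $\lceil nQ\rceil$ qubits are to be sent from $s$ to $t$, and that the referee
tests for the maximally entangled state. The success probability is then the squared
fidelity. Without forward communication it equals $4^{-\lceil nQ\rceil}$, whatever is sent
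backward. Guessing and teleportation therefore give $g(r)=(2Q-r)_+$, with or without
backward pipes. By Eq.~\eqref{eq:flow}, $sc(\net,\cdot)$ is nondecreasing and $1$-Lipschitz,
so the exponent for quantum information is $sc(\net,2Q)$. For one link, this is the
consequence of the Leung--Matthews relation~\cite{LM} drawn in~\cite{LY}.

For state merging and state splitting, with squared fidelity as the criterion,
\cite[Theorem 1.2 and Proposition 1.3]{GBT} give a single-letter formula for $g$ and show
that backward communication does not change it. Thus Eqs.~\eqref{eq:flow}
and~\eqref{eq:twoparty} determine the exponents of these two tasks over every network of
links.

\subsection{Implication to unassisted networks}
A classical-quantum channel measures its input in a fixed basis and prepares a state $W_x$
on outcome $x$. Classical channels are a special case.

\begin{corollary}\label{cor:cq}
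If all links are classical-quantum, Theorem~\ref{thm:formula} also holds for protocols with
no shared entanglement or randomness.
\end{corollary}

We prove this at the end of Section~\ref{sec:proofs}. For general links, however,
Theorem~\ref{thm:separation} needs entanglement. Without it, a noiseless qubit and a
noiseless bit have the same point-to-point exponent $(r-1)_+$, yet they are not
interchangeable.

To see this, make either of them the first link of a two-link chain, and let $R=2$. Let the
second link be the qubit measurement with elements
$E_y=\frac12\ket{\varphi_y}\bra{\varphi_y}$, where the four Bloch vectors form a regular
tetrahedron. With the qubit link, the sender encodes each pair of bits in the corresponding
$\ket{\varphi_y}$ and the relay forwards it. This succeeds with probability $2^{-n}$.

With the bit link, the relay prepares one of $2^n$ states $\rho_x$. Let $w(y|x)$ be the
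distribution of the resulting outcome string. The operator $\sum_yE_y\ox E_y$ is $\frac13$
times the projection onto the symmetric subspace. Evaluating its $n$th tensor power on
$\rho_x\ox\rho_x$ gives $\sum_yw(y|x)^2\le3^{-n}$. So every protocol succeeds with
probability at most
\begin{equation}
4^{-n}\sum_y\max_xw(y|x)\le4^{-n}\Big(4^n\sum_{x,y}w(y|x)^2\Big)^{1/2}\le6^{-n/2},
\end{equation}
which is exponentially smaller than $2^{-n}$.

\section{A One-Shot Bound via Noiseless Communication}
\label{sec:oneshot}
This section concerns a single use of an arbitrary channel $\N_{A\to B}$. We write $J=J_\N$
and
\begin{equation}
\ell:=1+\lceil\log(|A||B|)\rceil .
\end{equation}

\begin{definition}
A channel from $A$ to $B$ is a \emph{$b$-bit channel} if it can be implemented exactly with a
shared entangled state, local operations, and one message of $b$ classical bits from the
sender to the receiver.
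\end{definition}

The shared state can include shared randomness, so mixtures of $b$-bit channels are $b$-bit
channels.

\begin{theorem}\label{thm:domination}
For every channel $\N_{A\to B}$ there are $b$-bit channels $\mc{Q}_b$, $0\le b<\ell$, such that
\begin{equation}\label{eq:domination}
\N\le24\,\ell^7\sum_{b=0}^{\ell-1}P_s^\star(\N,2^b)\,\mc{Q}_b .
\end{equation}
\end{theorem}

The proof passes through the semidefinite program of the meta-converse~\cite{MW,OB},
\begin{equation}\label{eq:sdp}
p(M):=\max\Big\{\tr J\Lambda\ \Big|\ 0\le\Lambda_{A'B}\le\rho_{A'}\ox\1_B,\ \
\tr_{A'}\Lambda\le\frac{\1_B}{M},\ \ \rho\text{ a state}\Big\}.
\end{equation}
The choice $\Lambda=\rho\ox\1/M$ shows that $p(M)>0$, and halving $\Lambda$ shows that
$p(M)\le2p(2M)$. We first divide $\N$ into pieces, one for each message length.

\begin{lemma}\label{lem:decomposition}
There are completely positive maps $\mc{K}_b$ and states $\sigma_b$ on $B$, $0\le b<\ell$,
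such that
\begin{equation}\label{eq:pieces}
\tr_BJ_{\mc{K}_b}\le\1_{A'},\qquad J_{\mc{K}_b}\le2^b\,\1_{A'}\ox\sigma_b,\qquad
\N\le6\ell\sum_{b=0}^{\ell-1}p(2^b)\,\mc{K}_b .
\end{equation}
\end{lemma}
\begin{pf}
Write $p_b=p(2^b)$. By duality (Lemma~\ref{lem:duality} in the Appendix), there are
$\tau_b\ge0$ on $B$ and $\Delta_b\ge0$ on $A'B$ with
\begin{equation}\label{eq:dualsol}
J\le G_b:=\1\ox\tau_b+\Delta_b,\qquad
2^{-b}\tr\tau_b+\|\tr_B\Delta_b\|_\infty\le p_b .
\end{equation}
For $b=\ell-1$ we may take $\Delta_b=0$. Indeed, with $\eta=\|\tr_B\Delta_b\|_\infty$ we have
$\Delta_b\le(\tr\Delta_b)\1\le|A|\eta\,\1$. So $\Delta_b$ can be dropped if $|A|\eta\,\1_B$ is
added to $\tau_b$, and this increases $2^{-b}\tr\tau_b$ by $2^{-b}|A||B|\eta\le\eta$.

With inverses taken on supports, define
\begin{equation}
F_b:=(\1\ox\tau_b)\,G_b^{-1}J^{1/2},\qquad H_b:=\Delta_b\,G_b^{-1}J^{1/2}.
\end{equation}
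The support of $J$ lies in that of $G_b$, so $F_b+H_b=J^{1/2}$. Whenever $0\le P\le G_b$, we
have $PG_b^{-1}JG_b^{-1}P\le PG_b^{-1}P\le P$. Therefore
\begin{equation}\label{eq:FH}
F_bF_b^\dagger\le\1\ox\tau_b,\qquad H_bH_b^\dagger\le\Delta_b .
\end{equation}
Now set $W_0:=F_0$ and
\begin{equation}\label{eq:telescope}
W_b:=F_b-F_{b-1}=H_{b-1}-H_b,\qquad 1\le b<\ell .
\end{equation}
Since $H_{\ell-1}=0$, these operators sum to $J^{1/2}$. By Eq.~\eqref{eq:cs},
$J\le\ell\sum_bW_bW_b^\dagger$.

For $b\ge1$, apply Eqs.~\eqref{eq:cs} and~\eqref{eq:FH} to each of the two forms in
Eq.~\eqref{eq:telescope}, and use $p_{b-1}\le2p_b$. We obtain
\begin{align}
W_bW_b^\dagger&\le\1\ox2(\tau_b+\tau_{b-1}),\quad\text{where}\quad
2\tr(\tau_b+\tau_{b-1})\le4\cdot2^bp_b,\\
\tr_BW_bW_b^\dagger&\le2\tr_B(\Delta_b+\Delta_{b-1})\le6p_b\,\1 .
\end{align}
For $b=0$ we have $W_0W_0^\dagger\le\1\ox\tau_0$ with $\tr\tau_0\le p_0$, and hence
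$\tr_BW_0W_0^\dagger\le p_0\1$. So the maps $\mc{K}_b$ with Choi operators
$W_bW_b^\dagger/(6p_b)$ satisfy Eq.~\eqref{eq:pieces}.
\end{pf}

It remains to implement $\mc{K}_b$ with $b$ bits, and to compare $p(2^b)$ with the success
probability of a code. The constraints in Eqs.~\eqref{eq:sdp} and~\eqref{eq:pieces} have the
same form with the two systems exchanged, so one lemma serves both purposes. It follows the
method of~\cite[Proposition 6]{OB}, with eigenvalues grouped in dyadic intervals.

\begin{lemma}\label{lem:covering}
Let $X,Y$ be systems with $|X||Y|=|A||B|$, and let $M$ be a positive integer. Suppose that
$Z_{XY}\ge0$ satisfies $\tr_YZ\le\1_X$ and $Z\le M\,\1_X\ox\sigma_Y$ for a state $\sigma$. Then
there are $v\le\ell$ projections $\Pi_a$ on $Y$, of ranks $d_a\ge1$ and summing to $\1_Y$, and
unitaries $U_{a,1},\dots,U_{a,M}$ on the range of each $\Pi_a$, such that $Z_a:=\Pi_aZ\Pi_a$
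satisfies
\begin{equation}\label{eq:covering}
\frac{d_a}{2\ell M}\sum_{i=1}^MU_{a,i}Z_aU_{a,i}^\dagger\le\1_X\ox\Pi_a .
\end{equation}
\end{lemma}
\begin{pf}
Let $h=\lceil\log|Y|\rceil$. Take the nonzero spectral projections of $\sigma$ for the
intervals $(2^{-a},2^{1-a}]$, $1\le a\le h$, and $[0,2^{-h}]$. There are at most $h+1\le\ell$ of
them. Each satisfies $\Pi_a\sigma\Pi_a\le2\Pi_a/d_a$. For the first $h$ intervals this follows
from $d_a2^{-a}\le\tr\sigma=1$, and for the last from $2^{-h}\le1/|Y|$.

Fix $a$. The operator $C:=d_aZ_a/(2M)$ thus lies between $0$ and $\1$. If $U$ is a uniformly
random Heisenberg--Weyl operator on the range of $\Pi_a$, then
\begin{equation}
\mathbb{E}\,UCU^\dagger=\frac{\tr_YZ_a\ox\Pi_a}{2M}\le\frac{\1}{2M},
\end{equation}
because $\sum_a\tr_YZ_a=\tr_YZ\le\1$. For $M$ independent copies $U_i$ of $U$, the matrix
Chernoff bound (Lemma~\ref{lem:chernoff}) gives
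\begin{equation}
\mathbb{E}\,\Big\|\sum_{i=1}^MU_iCU_i^\dagger\Big\|_\infty
\le\frac{\mathrm{e}-1}2+\ln(|X||Y|)\le\ell .
\end{equation}
Some realization has norm at most $\ell$, and this is Eq.~\eqref{eq:covering}.
\end{pf}

\begin{lemma}\label{lem:simulation}
Let $\mc{K}_{A\to B}$ be completely positive, with $\tr_BJ_{\mc{K}}\le\1$ and
$J_{\mc{K}}\le2^b\,\1\ox\sigma$ for a state $\sigma$ and an integer $b\ge0$. Then
$\mc{K}\le2\ell^3\mc{Q}$ for some $b$-bit channel $\mc{Q}$.
\end{lemma}
\begin{pf}
Apply Lemma~\ref{lem:covering} with $X=A'$, $Y=B$, $Z=J_{\mc{K}}$ and $M=2^b$. Fix $a$, and let
$B_a$ be the range of $\Pi_a$. The parties share a maximally entangled state on
$\tilde B_aB_a$, of which the sender holds $\tilde B_a$. If she measures $A\tilde B_a$ and
obtains the outcome with measurement operator $E$, the induced map from $A$ to $B_a$ is
\begin{equation}
\rho\mapsto\frac1{d_a}\big(\tr_A[E(\rho\ox\1)]\big)^T .
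\end{equation}
Its Choi operator is $E^T/d_a$. Here the transposes refer to the basis defining
$\ket{\Gamma}$ and to the Schmidt basis of the shared state.

Choose
\begin{equation}
E_i:=\frac{d_a}{2\ell M}\big(U_{a,i}Z_aU_{a,i}^\dagger\big)^T,\qquad 1\le i\le M .
\end{equation}
By Eq.~\eqref{eq:covering}, $\sum_iE_i\le\1$. The sender transmits $i$, and the receiver applies
$U_{a,i}^\dagger$. Each outcome then contributes $Z_a/(2\ell M)$ to the Choi operator. We complete
the measurement by adding $\1-\sum_iE_i$ to $E_1$, which contributes a further positive term. The
result is a $b$-bit channel $\mc{Q}^{(a)}$ with $J_{\mc{Q}^{(a)}}\ge Z_a/(2\ell)$.

Let $\mc{Q}$ be the uniform mixture of the $v$ channels $\mc{Q}^{(a)}$. By Eq.~\eqref{eq:pinching},
$J_{\mc{K}}\le v\sum_aZ_a\le2\ell v^2J_{\mc{Q}}\le2\ell^3J_{\mc{Q}}$.
\end{pf}

\begin{lemma}\label{lem:coding}
For every positive integer $M$, we have $p(M)\le2\ell^3P_s^\star(\N,M)$.
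\end{lemma}
\begin{pf}
Let $(\rho,\Lambda)$ be optimal in Eq.~\eqref{eq:sdp}. Apply Lemma~\ref{lem:covering} with $X=B$,
$Y=A'$, $Z=M\Lambda$ and $\sigma=\rho$. Fix $a$, put $\Lambda_a=\Pi_a\Lambda\Pi_a$, and extend each
$U_{a,i}$ by the identity outside the range of $\Pi_a$.

The parties share $d_a^{-1/2}(\Pi_a\ox\1)\ket{\Gamma}$, of which the receiver holds $A'$. To send
message $i$, the sender applies $U_{a,i}^T$ to $A$ and feeds $A$ into $\N$. The receiver then holds
$U_{a,i}\Pi_aJ\Pi_aU_{a,i}^\dagger/d_a$. By Eq.~\eqref{eq:covering}, the operators
$d_aU_{a,i}\Lambda_aU_{a,i}^\dagger/(2\ell)$ can be completed to a measurement. It decodes each
message correctly with probability at least $\tr(J\Lambda_a)/(2\ell)$. Hence, by
Eq.~\eqref{eq:pinching},
\begin{equation}
p(M)=\tr J\Lambda\le v\sum_a\tr J\Lambda_a\le2\ell v^2P_s^\star(\N,M),
\end{equation}
and $v\le\ell$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:domination}]
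In the last inequality of Eq.~\eqref{eq:pieces}, bound $\mc{K}_b$ by Lemma~\ref{lem:simulation} and
$p(2^b)$ by Lemma~\ref{lem:coding}. The resulting factor is $6\ell\cdot(2\ell^3)^2=24\ell^7$.
\end{pf}

There is a simple statement in the opposite direction. Take a code with $2^b$ messages and average
success probability $q$. Add a shared random string to the message before encoding, and subtract it
after decoding. This produces a classical channel $\mc{W}$ that transmits every input correctly with
probability $q$. Thus
\begin{equation}\label{eq:symmetrize}
\mc{W}\ge q\,\mc{I}_b,
\end{equation}
where $\mc{I}_b$ is the noiseless channel for $b$ classical bits. Monotonicity of the success
probability, applied to Eqs.~\eqref{eq:domination} and~\eqref{eq:symmetrize}, gives a one-shot
separation theorem.

\begin{corollary}\label{cor:oneshot}
Fix any task and any finite list of available device uses. Let $P(\N)$ be the optimal success
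probability when, in addition, $\N$ may be used once from node $u$ to node $v$. Let $P(b)$ be the
optimum when $u$ may instead send $v$ one message of $b$ bits. Then
\begin{equation}
\max_{0\le b<\ell}P_s^\star(\N,2^b)P(b)\ \le\ P(\N)\ \le\
24\,\ell^8\max_{0\le b<\ell}P_s^\star(\N,2^b)P(b).
\end{equation}
\end{corollary}

\section{Determining the Strong Converse Exponent}
\label{sec:proofs}
Applying Theorem~\ref{thm:domination} to each use of a link separately would lose a constant factor
per use. In an interactive protocol we cannot group the uses into one block either. We therefore
group the corresponding uses in many independent copies of the protocol.

\begin{pf}[Proof of Theorem~\ref{thm:separation}]
By induction on $|\mc{E}|$, it suffices to replace one link $\N_{A\to B}$. Put
\begin{equation}
g(r):=sc(\net[r],\task),\qquad \theta:=\min_{r\ge0}\{sc(\N,r)+g(r)\}.
\end{equation}
The minimum exists by Proposition~\ref{prop:p2p}(i), Eq.~\eqref{eq:lipschitz} and $g\ge0$.

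\emph{Lower bound.} Fix a protocol of length $n$ for $T_n$ on $\net$, with success probability $P$.
By adding idle uses, we may assume that it uses $\N$ exactly $n$ times. Run $k$ independent copies in
lockstep. This is a protocol for $T_n^{\ox k}$ with success probability $P^k$, in which the $i$th
uses of $\N$ in all copies form one use of $\N^{\ox k}$. Let $\mc{L}(\mc{K}_1,\dots,\mc{K}_n)$ be its
success probability, as a function of the maps inserted at these $n$ places.

Apply Theorem~\ref{thm:domination} to $\N^{\ox k}$, with $\ell_k=1+\lceil k\log(|A||B|)\rceil$. Since
$\mc{L}$ is multilinear and monotone,
\begin{equation}\label{eq:expand}
P^k\le(24\ell_k^7)^n\sum_{b_1,\dots,b_n=0}^{\ell_k-1}\
\mc{L}(\mc{Q}_{b_1},\dots,\mc{Q}_{b_n})\prod_{i=1}^nP_s^\star(\N^{\ox k},2^{b_i}).
\end{equation}
Consider one term, and let $r=(b_1+\cdots+b_n)/(kn)$. Proposition~\ref{prop:p2p}(ii) and the
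convexity of $sc(\N,\cdot)$ give
\begin{equation}\label{eq:term1}
\prod_{i=1}^nP_s^\star(\N^{\ox k},2^{b_i})\le2^{-k\sum_isc(\N,b_i/k)}\le2^{-kn\,sc(\N,r)}.
\end{equation}
The channels $\mc{Q}_{b_1},\dots,\mc{Q}_{b_n}$ can be implemented with shared entanglement and $knr$
uses of a pipe. Every other device is used at most $kn\nu$ times. So we have a protocol of length $kn$
on $\net[r]$ for $T_n^{\ox k}$. By Definition~\ref{def:extensive} and Eq.~\eqref{eq:def-net},
\begin{equation}\label{eq:term2}
\mc{L}(\mc{Q}_{b_1},\dots,\mc{Q}_{b_n})\le P^\star(\net[r],T_{kn})\le2^{-kn\,g(r)}.
\end{equation}
Each of the $\ell_k^n$ terms in Eq.~\eqref{eq:expand} is thus at most $2^{-kn\theta}$, and
\begin{equation}
P\le(24\ell_k^8)^{n/k}\,2^{-n\theta}.
\end{equation}
Let $k\to\infty$ with $n$ fixed. As $\ell_k=O(k)$, we get $P\le2^{-n\theta}$. Hence
$sc(\net,\task)\ge\theta$.

\emph{Upper bound.} We show that $sc(\net,\task)\le sc(\N,r)+g(r)$ for every $r$. This is clear for
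$r=0$, so let $r>0$. Fix a protocol of length $n$ on $\net[r]$, with success probability $P>0$, that
uses the new pipe $m\le nr$ times. For an integer $w\ge1$, put $k=\lceil wr\rceil$. Choose a code for
$\N^{\ox w}$ with $2^k$ messages and success probability
$q_w\ge\frac12P_s^\star(\N^{\ox w},2^k)$.

Run $k$ copies of the protocol in lockstep. On $m$ occasions, $k$ bits have to cross the pipe. Send
them instead with a fresh copy of the code, symmetrized as in Eq.~\eqref{eq:symmetrize}. This takes
$mw\le nk$ uses of $\N$, so it is a protocol of length $nk$ on $\net$. By monotonicity, it succeeds
in $T_n^{\ox k}$ with probability at least $q_w^mP^k$. Since $m/(nk)\le1/w$,
Definition~\ref{def:extensive} and Eq.~\eqref{eq:def-net} give
\begin{equation}
sc(\net,\task)\le-\frac1w\log q_w-\frac1n\log P .
\end{equation}
As $w\to\infty$, the first term tends to $sc(\N,r)$. The infimum of the second term, over all $n$ and
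all protocols, is $g(r)$.
\end{pf}

For Theorem~\ref{thm:formula} we need the exponent of a network of pipes. The multicast protocol below
combines the random network code of Ahlswede, Cai, Li and Yeung~\cite{ACLY} with a random list of
message tuples that is common to all receivers.

\begin{lemma}\label{lem:pipes}
Let $\net$ be a network of links, all replaced by pipes in $\net[\br]$, and let
$\gamma:=\max_S(R(S)-r(\delta S))$. Then $sc(\net[\br],\bR)\ge\gamma$, with equality for multicast or
broadcast demands.
\end{lemma}
\begin{pf}
The empty cut shows that $\gamma\ge0$.

\emph{Lower bound.} Fix a cut $S$ and a protocol of length $n$. Replace every use of a pipe in
$\delta S$ by a guess. This loses a factor of at most $2^{nr(\delta S)}$. Now nothing is sent from $S$
to its complement. The messages that originate in $S$ are initially independent of all registers of
the nodes outside $S$, and they remain so. Each message counted in $R(S)$ has to be decoded outside
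$S$, so the new protocol succeeds with probability at most $2^{-nR(S)}$. The original one therefore
succeeds with probability at most $2^{-n(R(S)-r(\delta S))}$.

\emph{Broadcast.} Add a node $z$, and for each $j$ an edge of capacity $R_j$ from the receiver of
message $j$ to $z$. If $S\subseteq V$ contains the source, the edges leaving $S$ have total capacity
\begin{equation}
r(\delta S)+\sum_jR_j-R(S)\ge\sum_jR_j-\gamma .
\end{equation}
So there is a flow of at least this value from the source to $z$~\cite{FF}. Routing along its paths
delivers all but at most $n\gamma+O(1)$ of the message bits. The receivers guess the rest.

\emph{Multicast.} Fix $\epsilon>0$ and an integer $h>|V|$ with $(|V|/h)\sum_jR_j<\epsilon$. The
\emph{view} of a node consists of its own messages and all the bits it has received. The protocol has
$h$ rounds. In each round, each pipe $e=(u,v)$ carries $\lfloor nr_e/h\rfloor$ bits, obtained by applying
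a uniformly random function to the view of $u$ at the start of the round. The functions for different
pipes and rounds are independent. Independently of them, draw a list $\mc{C}$ that contains each tuple
of messages independently with probability $2^{-n(\gamma+\epsilon)}$. The functions and the list are
shared randomness. Each receiver outputs a tuple in $\mc{C}$ that is consistent with its final view,
if there is one.

Fix the true tuple $m$, another tuple $m'$, and a receiver $t$. Let $I$ be the set of indices at which
$m$ and $m'$ differ, and let $R_I=\sum_{j\in I}R_j$. Let $S_i$ be the set of nodes whose views under $m$
and $m'$ differ after $i$ rounds. Then
\begin{equation}
\{s_j:j\in I\}=S_0\subseteq S_1\subseteq\cdots\subseteq S_h,
\end{equation}
and $m'$ is consistent with the final view of $t$ exactly when $t\notin S_h$.

Consider any possible value of this chain with $t\notin S_h$. Since $t$ demands all messages,
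$R(S_i)\ge R_I$, and so $r(\delta S_i)\ge R_I-\gamma$ for all $i$. Moreover, $S_{i+1}=S_i$ for at least
$h-|V|$ values of $i$. In such a round, the random function on every pipe in $\delta S_i$ takes equal
values at two different views. Given the earlier rounds, this has probability at most
$2^{|\mc{E}|-n(R_I-\gamma)/h}$. The number of possible chains does not depend on $n$. Hence
\begin{equation}
\Pr[t\notin S_h]\le c\,2^{-n(1-|V|/h)(R_I-\gamma)}
\end{equation}
for a constant $c$ independent of $n$.

For each $I$ there are $O(2^{nR_I})$ tuples $m'$. Conditioned on $m\in\mc{C}$, the probability that
some receiver finds a wrong consistent tuple in $\mc{C}$ is therefore at most a constant times
\begin{equation}
\sum_I2^{nR_I}\,2^{-n(\gamma+\epsilon)}\,2^{-n(1-|V|/h)(R_I-\gamma)}
=\sum_I2^{n\left[(|V|/h)(R_I-\gamma)-\epsilon\right]} .
\end{equation}
This tends to $0$ by the choice of $h$. The success probability is thus at least
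$(1-o(1))2^{-n(\gamma+\epsilon)}$, and $\epsilon$ was arbitrary.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:formula}]
Theorem~\ref{thm:separation} and Lemma~\ref{lem:pipes} show that the expression in
Eq.~\eqref{eq:primal} is a lower bound for all demands, and is the exponent for multicast or broadcast
demands. This expression equals
\begin{equation}
\min_{\br}\max_\mu\Big\{\sum_S\mu(S)R(S)+\sum_e\big(sc(\N_e,r_e)-\mu_er_e\big)\Big\}.
\end{equation}
The function in braces is continuous, convex in $\br$, and affine in $\mu$, which ranges over a compact
simplex. By Lemma~\ref{lem:minimax} we may optimize over $\br$ first. Proposition~\ref{prop:p2p}(iii)
shows that the infimum over $r_e$ contributes $-\phi_{\N_e}(\mu_e)$. This is Eq.~\eqref{eq:dual}.
\end{pf}

\begin{pf}[Proof of Corollary~\ref{cor:cq}]
Unassisted protocols are among those considered, so the lower bound holds for them. The protocols of
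Lemma~\ref{lem:pipes} need only shared randomness. The upper bound in Theorem~\ref{thm:separation}
adds only further shared randomness and codes for the individual links.

For a classical-quantum link $\N$, Mosonyi and Ogawa~\cite{MO} give unassisted codes of rate $r$ with
exponent $\sup_{\alpha>1}\frac{\alpha-1}\alpha(r-\chi_\alpha^*)$, where
\begin{equation}
\chi_\alpha^*=\max_P\min_{\sigma_B}D_\alpha^*(\omega_{XB}\|\omega_X\ox\sigma_B),\qquad
\omega_{XB}=\sum_xP(x)\ket{x}\bra{x}\ox W_x .
\end{equation}
Every state $\N(\psi_{A'A})$ arises from some $\omega_{XB}$ by a channel from $X$ to $A'$. Data processing
gives $I_\alpha^*(\N)\le\chi_\alpha^*$, so these codes attain $sc(\N,r)$. Finally, the shared randomness
can be fixed at its best value.
\end{pf}

\section{Conclusion and discussion}
\label{sec:discussion}
With free entanglement, channel coding separates from the rest of a network at the level of strong
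converse exponents, for every task closed under parallel repetition. The sandwiched R\'enyi informations
of order $\alpha>1$ were known to describe message transmission through one channel~\cite{LY}. By
Corollary~\ref{cor:order}, they describe the value of that channel as a link in all these problems.

For multicast and broadcast demands, the optimal protocols use little of what the model permits. They
need entanglement only between the two ends of each link, and every relay decodes classical bits before
passing anything on. Multipartite entanglement and coherent relaying do not improve the exponent. The
example after Corollary~\ref{cor:cq} shows that coherent relaying can help when entanglement is absent.

Theorem~\ref{thm:separation} does not evaluate the exponent of the remaining noiseless network. For
general demands, such as several independent sender--receiver pairs, our only explicit result is the
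lower bound of Theorem~\ref{thm:formula}. We have also given no replacement for a device with several
senders or receivers, and we have not treated infinite-dimensional links. Finally, we have not
optimized the factor $\ell^7$ in Theorem~\ref{thm:domination}. Its best value would show how closely
separation holds at finite length.

\appendix[Auxiliary Lemmas]
The first lemma is the expectation form of the matrix Chernoff bound~\cite[Theorem 5.1.1]{Tropp}.

\begin{lemma}\label{lem:chernoff}
Let $C_1,\dots,C_M$ be independent random $d\times d$ matrices with $0\le C_i\le\1$. Then
\begin{equation}
\mathbb{E}\,\Big\|\sum_iC_i\Big\|_\infty
\le(\mathrm{e}-1)\Big\|\sum_i\mathbb{E}\,C_i\Big\|_\infty+\ln d .
\end{equation}
\end{lemma}

The second is a special case of Sion's theorem~\cite{Sion}.

\begin{lemma}\label{lem:minimax}
Let $X$ and $Y$ be nonempty convex subsets of Euclidean spaces, with $Y$ compact. If
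$f:X\times Y\to\mathbb{R}$ is continuous, convex in its first argument and concave in its second, then
$\inf_x\max_yf(x,y)=\max_y\inf_xf(x,y)$.
\end{lemma}

The last is the dual form of the program in Eq.~\eqref{eq:sdp}.

\begin{lemma}\label{lem:duality}
For every $M\ge1$,
\begin{equation}
p(M)=\min\Big\{\frac{\tr\tau}{M}+\|\tr_B\Delta\|_\infty\ \Big|\
\tau_B\ge0,\ \ \Delta_{A'B}\ge0,\ \ J\le\1\ox\tau+\Delta\Big\}.
\end{equation}
\end{lemma}
\begin{pf}
With multipliers $\tau,\Delta\ge0$, the Lagrangian is
\begin{equation}
\tr\big[(J-\1\ox\tau-\Delta)\Lambda\big]+\frac{\tr\tau}{M}+\tr\big[\rho\,\tr_B\Delta\big].
\end{equation}
Its supremum over $\Lambda\ge0$ and states $\rho$ is the stated objective if $J\le\1\ox\tau+\Delta$, and
is $+\infty$ otherwise. The primal program is bounded, and $\rho=\1/|A|$, $\Lambda=\rho\ox\1/(2M)$ is
strictly feasible. By Slater's theorem there is no duality gap, and the dual minimum is attained.
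\end{pf}

\end{document}
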